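# Succinct Normal Forms and Efficient Learning in Friedberg Numberings with Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Friedberg numbering has exactly one index for each object. For the recursively enumerable languages, such numberings have enormous indices, and none of them supports the explanatory learning of all learnable classes. We show that neither limitation carries over to Boolean functions and polynomial time with polynomial advice. First, there is an efficient Friedberg numbering whose indices are only polynomially longer than the shortest circuits. In the same way, propositional logic has normal forms of polynomial size: a set in P/poly contains exactly one formula from each equivalence class, and this formula, which may mention additional variables, is at most polynomially longer than the shortest one. Under a standard derandomization assumption these results need no advice. Second, there is a single efficient Friedberg numbering, different from the first, in which every class that is deterministically learnable in polynomial time from equivalence queries, with or without membership queries, remains so learnable. The numbering and its learners share one advice sequence, which can be chosen at random. Relative to an oracle this advice cannot be omitted. If the teacher returns least counterexamples, the learning result holds without advice and without assumptions.

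## 1 Introduction

In Angluin's model of exact learning [3], a learner tries to identify an unknown Boolean function. It proposes a hypothesis, and a teacher either accepts it or returns an input on which it is wrong. Such a proposal is called an equivalence query. The learner may also be allowed membership queries, which ask for values of the function. It has to reach a correct hypothesis in polynomial time. The model is a resource-bounded relative of Gold's identification in the limit [12]. Without membership queries it is essentially Littlestone's mistake-bound model [19].

What can be learnt depends on the hypothesis space, both in the limit [15] and in polynomial time [20]. A general hypothesis space, such as that of all programs or all circuits, describes every object in many ways. Is this redundancy needed? Friedberg [11] showed that the recursively enumerable (r.e.) sets can be listed without repetition. Freivalds, Kinber and Wiehagen [10] studied the learning of functions in one-one numberings, and Jain and Stephan [14] studied the learning of languages. They found that each explanatorily learnable class is learnable in a Friedberg numbering built for that class, but that no one Friedberg numbering serves all classes. Moreover, the indices of a Friedberg numbering cannot be bounded even with the help of the halting problem (Remark 7). These results put no limit on running time.

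We ask what it costs to remove redundancy when time and size have to stay polynomial. Some efficient learners do use unique representations, for example minimal automata [2]. But the familiar unique representations of arbitrary Boolean functions, such as truth tables, multilinear polynomials and reduced ordered decision diagrams [7], can be exponentially longer than circuits. The shortest circuits themselves, with ties broken lexicographically, are unique and small, but no efficient way of recognizing them is known.

Call a numbering *efficient* if it turns every binary string into a circuit in polynomial time. We show (Theorem 10) that, with polynomial advice, there is an efficient numbering in which every Boolean function has exactly one index, of length polynomial in its circuit size. The same construction gives normal forms for propositional logic which are unique, of polynomial size and recognizable by polynomial-size circuits (Theorem 11). A normal form may mention variables on which its value does not depend. Under the hardness assumption of Klivans and van Melkebeek [16], the advice can be dropped and the normal forms constitute a set in P.

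Our main result on learning (Theorem 17) is that, with advice, *one* efficient Friedberg numbering suffices for all deterministic polynomial-time learning from equivalence queries, with or without membership queries. The teacher may choose counterexamples adversarially, and every intermediate hypothesis has to be an index of the numbering. This is the opposite of what happens in the limit [14, Proposition 27]. The advice, which the learners also use, is independent of the class. A random sequence works with probability at least 3/4.

For teachers who return the least counterexample, as in [13], more can be said. The succinct numbering above already suffices (Theorem 14). If succinctness is not required, neither advice nor an assumption is needed (Theorem 16).

There are two limits. With membership queries alone, no efficient Friedberg numbering serves all classes unless NP ⊆ P/poly (Proposition 19). With arbitrary counterexamples, there is an oracle relative to which advice is needed even for a single class (Theorem 20). We do not know whether one Friedberg numbering can be succinct and also serve all classes under arbitrary counterexamples.

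The closest earlier work on small canonical circuits is that of Agrawal and Thierauf [1]. They observed that the learning algorithm of Bshouty, Cleve, Gavaldà, Kannan and Tamon [8] yields a randomized normal form, computed with an NP oracle. Lemma 9 is a version of their observation. Recognizing the resulting forms by recomputing them again takes an NP oracle. The new step, Theorem 6, removes this oracle. It is a polynomial-time form of Friedberg's method of spoiling unwanted indices [11, 17]. For the general theory of efficient normal forms see [6, 9].

The table lists the three Friedberg numberings constructed below.

| Numbering | Requires | Short indices | Serves all deterministic polynomial-time learning from |
|---|---|---|---|
| Theorems 10 and 14 | advice or the hardness assumption | yes | least counterexamples |
| Theorem 16 | nothing | not claimed | least counterexamples |
| Theorem 17 | advice | not claimed | arbitrary counterexamples |

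## 2 Notation and Preliminaries

Strings are binary, and $|r|$ is the length of $r$. Tuples are encoded as strings in a standard one-one way. Finite sets are encoded as sorted lists, so a non-empty set has a first member. The symbol $\oplus$ denotes exclusive or.

A *point* is an assignment to $x_1,x_2,\ldots$ with finitely many ones. A string $a$ stands for the point $a000\ldots$, and $a[m]$ is the string of the first $m$ bits of the point $a$. Points are ordered by their *value* $\sum_i a_i2^{i-1}$. A *Boolean function* is a map $f$ from points to $\{0,1\}$ such that, for some $m$, $f(a)=f(a[m])$ for all $a$. The least such $m$ is $\mathrm{top}(f)$. Thus two formulas define the same Boolean function iff they are logically equivalent.

Circuits are identified with strings by a standard encoding in which the subscripts of variables are written in unary. Ill-formed strings, including the empty string, denote the constant $0$. We write $[C]$ for the function computed by $C$, so $\mathrm{top}([C])\le |C|$. We let $\mathrm{size}(f)$ be the least $s\ge1$ such that a circuit of length $s$ computes $f$. It is polynomially related to the sum of $\mathrm{top}(f)$ and the least number of gates. The same conventions apply to formulas. SAT is the set of satisfiable circuits.

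*Advice* is a sequence $\alpha_1,\alpha_2,\ldots$ of strings with $|\alpha_L|$ polynomial in $L$. An algorithm with this advice obtains $\alpha_L$ by writing $1^L$. The sets decidable in polynomial time with some advice form the class P/poly.

**Definition 1.** A *numbering* $\psi$ assigns a circuit $\psi_r$ to every string $r$, and $r$ is called an *index* of $[\psi_r]$.

(a) $\psi$ is *efficient* if $r\mapsto\psi_r$ is computable in polynomial time. We always say whether advice is used.

(b) $\psi$ is a *Friedberg numbering* if every Boolean function has exactly one index.

(c) $\psi$ is *succinct* if there is a polynomial $p$ such that every $f$ has an index of length at most $p(\mathrm{size}(f))$.

A *learning problem* is a sequence $\mathcal C=(\mathcal C_n)_{n\ge1}$, where $\mathcal C_n$ is a set of Boolean functions $f$ with $\mathrm{top}(f)\le n$. A bound on the size of the target is absorbed into $n$. For example, $\mathcal C_n$ may consist of the decision trees with at most $n$ nodes over $x_1,\ldots,x_n$.

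A *learner* is a deterministic algorithm which receives $1^n$ and asks queries about a target $f\in\mathcal C_n$. A *membership query* is a string $a$, and it is answered by $f(a)$. An *equivalence query* is a circuit $H$. If $[H]=f$, the process ends with success. Otherwise the teacher returns a *counterexample*, a string $a$ of length $\max(n,|H|)$ with $H(a)\ne f(a)$.

**Definition 2.** (a) $\mathcal C\in\mathbf{EqMem}$ if there are a learner without advice and a polynomial $p$ such that, for all $n$, all $f\in\mathcal C_n$ and all choices of counterexamples, the learner succeeds within $p(n)$ steps. $\mathbf{Eq}$ is defined in the same way without membership queries.

(b) $\mathbf{LeastEqMem}$ and $\mathbf{LeastEq}$ are the variants in which the teacher always returns the least counterexample.

(c) For each of these criteria $\mathbf I$, the criterion $\mathbf I_\psi$ requires every equivalence query to be given as an index $r$, which stands for $\psi_r$. The learner may use the advice of $\psi$, if there is any.

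(d) Following [15], $\psi$ is *optimal for* $\mathbf I$ if $\mathbf I\subseteq\mathbf I_\psi$.

We assume that a learner as in (a) or (b) uses only $x_1,\ldots,x_n$ in its hypotheses and reads only the first $n$ bits of each counterexample. This is achieved by substituting $0$ for all other variables.

Our advice consists of hash functions, used in the manner of [4, 22]. Identify $\{0,1\}^L$ with the field of $2^L$ elements, which can be constructed in time polynomial in $L$ [21]. A *seed for $L$* is the list of coefficients of a polynomial $g$ of degree less than $4L+6$ over this field. The *level* of a string $y$ with $|y|\le L$ is the number of leading zeros of $g(y[L])$. For a set $X$ of such strings, $X_j$ is the set of its members of level at least $j$.

A set is *$L$-simple* if it has the form $\{y\in\{0,1\}^\ell : D(y)=1\}$ with $\ell\le L$ and $|D|\le L$. Put $c_L=128(4L+6)$. A seed for $L$ is *good* if, for every $L$-simple $X$ and every $j\le L$,
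$$\bigl|\,|X_j|-2^{-j}|X|\,\bigr|\ \le\ \tfrac14\max\bigl(2^{-j}|X|,\,c_L\bigr).$$
Advice is *good* if each $\alpha_L$ is a good seed for $L$.

**Lemma 3.** (a) *A random seed for $L$ is good with probability at least $1-2^{-L-2}$. Hence a sequence of random seeds is good advice with probability at least $3/4$.*

(b) *Fix a good seed and a non-empty $L$-simple set $V$. There is a least $j\le L$ with $|V_j|\le4c_L$. For this $j$, the set $V_j$ is non-empty, and every $L$-simple $Y\subseteq V$ with $|Y_j|\ge|V_j|/2$ satisfies $|Y|\ge|V|/8$.*

**Proof.** We use the following inequality of Bellare and Rompel [5]. If $t\ge4$ is even, $A>0$ and $S$ is a sum of $t$-wise independent random variables in $[0,1]$ with $\mathrm E[S]=\mu$, then
$$\Pr[\,|S-\mu|\ge A\,]\le 8\bigl((t\mu+t^2)/A^2\bigr)^{t/2}.$$
Take $t=4L+6$, $S=|X_j|$ and $A=\max(\mu,c_L)/4$. The values of a random $g$ are $t$-wise independent, and $(t\mu+t^2)/A^2<1/4$. So a given pair $(X,j)$ violates the condition with probability at most $2^{3-t}$. There are at most $(L+1)^22^{L+1}\le2^{3L+1}$ pairs, and (a) follows.

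For (b), $j$ exists because $|V_L|\le1+c_L/4$. The case $j=0$ is clear. Let $j>0$ and $\mu=2^{-j}|V|$. As $|V_{j-1}|>4c_L$, goodness gives $\mu\ge c_L$, and hence $|V_j|\ge3\mu/4$. If $|Y|<|V|/8$, then $|Y_j|<\mu/8+\mu/4\le|V_j|/2$. $\square$

The *hardness assumption* says that, for some $\varepsilon>0$, some language in $\mathrm{DTIME}(2^{O(n)})$ requires circuits of size $2^{\varepsilon n}$ for almost all $n$, even if SAT gates are allowed. Klivans and van Melkebeek [16] showed that it yields a pseudorandom generator against such circuits. We use the following consequence. Given $m$, one can list in time polynomial in $m$ some strings of length $m$ such that every circuit with SAT gates and size at most $m$ which accepts at least half of $\{0,1\}^m$ accepts a listed string.

## 3 Certificates and Friedberg Numberings

This section turns unique descriptions that can be checked in coNP into a Friedberg numbering. We first need a canonical way of choosing among the satisfying assignments of a circuit.

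**Definition 4.** A *choice problem* $P$ consists of numbers $L\ge1$ and $\ell\le L$ and a list $D_1,\ldots,D_k$ of at most $L$ circuits, each of length at most $L$. Its *candidates* are the pairs $(i,y)$ with $y\in\{0,1\}^\ell$ and $D_i(y)=1$. There are two rules for ranking them.

(a) Under the *plain rule*, the rank of $(i,y)$ is $(i,\text{value of }y)$ and the *capacity* is $1$.

(b) Under the *hash rule*, which needs good advice, the rank of $(i,y)$ is $(i,\text{level of }y\text{ for the seed }\alpha_L)$ and the capacity is $4c_L$.

Ranks are compared lexicographically. $\mathrm{Sol}(P)$ is the set of candidates of highest rank. It is empty if there are no candidates.

A *proposal* is a set $B$ of candidates of equal rank whose size is at most the capacity. By Lemma 3(b), $\mathrm{Sol}(P)$ is a proposal. An *objection* to $B$ is a candidate $c\notin B$ such that $c$ outranks all members of $B$ or $B\cup\{c\}$ is a proposal. To *update* $B$ is to replace it by $\{c\}$ in the first case and by $B\cup\{c\}$ in the second. We use three facts.

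- A proposal has no objection iff it equals $\mathrm{Sol}(P)$.
- Each update increases the rank or keeps the rank and increases the size. So under the hash rule, at most $4c_LL(L+1)$ successive updates are possible.
- Under either rule, $\mathrm{Sol}(P)$ is computable with a SAT oracle in time polynomial in $L$. One uses binary search for the plain rule and repeated updates for the hash rule.

**Definition 5.** A *certificate system* consists of a polynomial-time decidable set of strings, called *certificates*, and a polynomial-time map which assigns circuits $C_w$ and $R_w$ to each certificate $w$. Advice may be used. A *refutation* of $w$ is a point satisfying $R_w$, and $w$ is *valid* if it has no refutation. We require that for every Boolean function $f$ there is exactly one valid certificate $w$ with $[C_w]=f$. It is denoted by $w_f$.

An efficient numbering cannot decide whether a certificate is valid. Instead, it lets the input of the circuit supply a refutation. On such inputs the circuit changes its value in a way that records its own index.

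**Theorem 6.** *Fix a certificate system and one of the two rules. There is an efficient Friedberg numbering $\psi$, using only the advice of the system and of the rule, with the following properties.*

(a) *The string $r$ is computable from $\psi_r$ in polynomial time. The index of $f$ is computable from $w_f$ in polynomial time with a SAT oracle.*

(b) *Given circuits $C,E$ and a string $y$ with $E(y)=1$, one can compute in polynomial time an index of $C\oplus(E\wedge T)$. Here $T$ is some satisfiable conjunction of literals, at least one of them positive, whose variables have subscripts above $|C|+|E|+|y|$.*

(c) *Under the hash rule there is a procedure* Test *which, given a certificate $w$, asks equivalence queries in $\psi$ about a target $f$ with $\mathrm{top}(f)\le n$. Unless a query succeeds, it returns a refutation of $w$ or a point where $C_w$ and $f$ differ. It runs in time polynomial in $|w|$ and $n$.*

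**Proof.** For every string $r=r_1\ldots r_e$ we shall define circuits $C^r$ and $E^r$. Put $k=|r|+|C^r|+|E^r|$ and $m=k+2e+3$. Let $T_r$ be the conjunction of literals which says that
$$x_{k+1}\ldots x_m\;=\;01\,r_1r_1\,r_2r_2\ldots r_er_e\,1,$$
and let
$$\psi_r\;=\;C^r\oplus(E^r\wedge T_r).$$
Call $r$ *spoiled* if $E^r$ is satisfiable. If $r$ is not spoiled, then $[\psi_r]=[C^r]$.

Say that a pair $(i,p)$, where $p$ is a point, *shows* $r$ if $p[i-1]$ ends in $01\,r_1r_1\ldots r_er_e$. A pair shows at most one string, which is found by reading backwards two bits at a time. Call $(i,p)$ *sensitive* for $f$ if flipping bit $i$ of $p$ changes the value of $f$.

The circuits $C^r$ and $E^r$ use no variable beyond $x_k$. So $(m,p)$ is sensitive for $[\psi_r]$ iff $p$ satisfies $E^r$ and all literals of $T_r$ except possibly the last. This gives:

$(*)$ If $r$ is spoiled and $f=[\psi_r]$, then $\mathrm{top}(f)=m$, and every sensitive pair $(\mathrm{top}(f),p)$ for $f$ shows $r$.

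*Definition of $C^r$ and $E^r$.* For a certificate $w$, let $P_1(w)$ be the choice problem whose candidates are the sensitive pairs $(i,p)$ for $[C_w]$ with $i\le|C_w|=|p|$. For a further circuit $G$, let $P_2(w,G)$ be the choice problem with the single circuit $C_w\oplus G$ and $\ell=|C_w|+|G|$. In both cases the circuits are built by a fixed polynomial-time method, and $L$ is as small as possible. A proposal for $P_1(w)$ *shows* $r'$ if it is non-empty and its first member shows $r'$. There are three kinds of strings.

1. A *claim* is a string of one of two forms, where $w$ is a certificate and $B_1$ is a proposal for $P_1(w)$:
   - $\langle1,w,B_1\rangle$, where $B_1$ shows no string;
   - $\langle2,w,B_1,G,B_2\rangle$, where $B_1$ shows a string $r'$, $G=\psi_{r'}$ and $B_2$ is a *non-empty* proposal for $P_2(w,G)$.

   For a claim, $C^r=C_w$. The circuit $E^r$ accepts exactly the inputs which describe a refutation of $w$, an objection to $B_1$ or, in the second form, an objection to $B_2$.
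2. A *probe* is a string $\langle3,C,E,y\rangle$ with $E(y)=1$. Here $C^r=C$ and $E^r=E$.
3. For all other strings, $C^r$ is the constant $0$ and $E^r$ is the constant $1$.

The definition refers to $\psi$ only in the check that $G=\psi_{r'}$. Here $|r'|<|r|$, since $r$ contains a pair which shows $r'$. After this check, $\psi_r$ is built from $r$ alone in polynomial time. Computing $\psi_r$ thus takes one recursive call on a shorter string and polynomially many further steps. So $\psi$ is well defined and efficient.

*No function has two indices.* By $(*)$, different spoiled strings are indices of different functions.

Let $r$ be an unspoiled index of $f$. Then $r$ is a claim and its certificate is valid, so this certificate is $w_f$. Furthermore, $B_1=\mathrm{Sol}(P_1(w_f))$. This determines the form of the claim and, in the second form, both $G$ and $B_2=\mathrm{Sol}(P_2(w_f,G))$. Hence $f$ has no other unspoiled index.

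Suppose that $f$ also has a spoiled index $r'$. Then $\mathrm{top}(f)>0$, so $B_1$ is non-empty and consists of sensitive pairs $(\mathrm{top}(f),p)$. By $(*)$, $B_1$ shows $r'$. Thus $r$ has the second form with $G=\psi_{r'}$. A member of $B_2$ gives a point where $f$ and $\psi_{r'}$ differ, a contradiction.

*Every function has an index.* Given $w=w_f$, compute $B_1=\mathrm{Sol}(P_1(w))$. If it shows no string, then $\langle1,w,B_1\rangle$ is an unspoiled index of $f$. If it shows $r'$, compute $G=\psi_{r'}$ and $B_2=\mathrm{Sol}(P_2(w,G))$. If $B_2$ is empty, then $r'$ is an index of $f$. Otherwise $\langle2,w,B_1,G,B_2\rangle$ is an unspoiled index of $f$.

This computation takes polynomial time with a SAT oracle. Also, $r$ can be read from the subcircuit $T_r$ of $\psi_r$. This proves (a). The probes give (b).

*The procedure* Test. Start with $B_1=B_2=\emptyset$ and repeat the following. If $B_1$ shows a string $r'$ and $B_2$ is empty, ask the index $r'$. Otherwise ask the claim formed from $w$, $B_1$ and, if $B_1$ shows some $r'$, from $G=\psi_{r'}$ and $B_2$. Let $Q$ be the circuit of the index asked, and let $z$ be the counterexample.

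- If $Q(z)=C_w(z)$, then $C_w(z)\ne f(z)$. Return $z$.
- If $Q(z)\ne C_w(z)$ and $r'$ was asked, then $z$ yields a candidate of $P_2(w,\psi_{r'})$. Update the empty proposal $B_2$ with it.
- If $Q(z)\ne C_w(z)$ and the claim $r$ was asked, then $E^r(z)=1$. If $z$ describes a refutation of $w$, return that refutation. Otherwise update the proposal to which $z$ objects.

Whenever $B_1$ changes, reset $B_2$ to $\emptyset$. Under the hash rule, $B_1$ changes only polynomially often, and so does $B_2$ while $B_1$ stays fixed. This proves (c). $\square$

## 4 Succinct Friedberg Numberings

We begin with the standard reason why nothing like succinctness is possible for r.e. sets.

**Remark 7.** Let $\eta$ be a Friedberg numbering of the r.e. sets, and let $W_e$ be the $e$-th set in an acceptable numbering. Suppose that the $\eta$-index of $W_e$ is at most $b(e)$, where $b$ is recursive in the halting problem. With the halting problem as an oracle, one can find an element separating each two of the sets with $\eta$-indices up to $b(e)$. Exactly one of these sets agrees with $W_e$ on all the elements found. So the oracle computes the $\eta$-index of $W_e$ and decides whether $W_d=W_e$. This is impossible, as the latter problem is $\Pi_2$-complete.

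A *canonizer* is a deterministic algorithm with a SAT oracle, and possibly advice, which maps every circuit $C$ to an equivalent circuit $\kappa(C)$ that depends only on $[C]$. No time bound is required.

**Lemma 8.** *For every canonizer there is an efficient Friedberg numbering with the same advice which satisfies Theorem 6(a) and (b). The index of $[C]$ is computable with a SAT oracle in time polynomial in $|C|$ and the running times of the canonizer on $C$ and on $\kappa(C)$.*

**Proof.** A certificate $w$ consists of a circuit $C_w$ and the complete record of a computation of the canonizer with input $C_w$ and output $C_w$. The oracle answers in the record need not be true, but each query $D$ answered "yes" comes with a satisfying string of length $|D|$. A refutation describes a satisfying assignment of a query answered "no", or a smaller satisfying assignment of a query answered "yes".

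So $w$ is valid iff it records the true computation together with the least satisfying assignments. Every function has exactly one circuit $C$ with $\kappa(C)=C$, and hence exactly one valid certificate. Apply Theorem 6 with the plain rule. To obtain $w_{[C]}$, compute $\kappa(C)$ and record the computation on $\kappa(C)$. $\square$

The next lemma is essentially due to [1, 8]. We prove it in the form needed here.

**Lemma 9.** *With any good advice there is a polynomial-time canonizer. Under the hardness assumption there is one without advice.*

**Proof.** For $s\ge1$ and a set $Z\subseteq\{0,1\}^s\times\{0,1\}$, let $V(Z)$ be the set of circuits $D$ of length $s$ with $D(a)=b$ for all $(a,b)\in Z$. Fix a polynomial $L=L(s)$ such that $V(Z)$ is $L$-simple whenever $|Z|\le6s$.

The procedure $\mathrm{Try}(C,s,g)$, where $g$ is a seed for $L$, starts with $Z=\emptyset$. It performs at most $6s$ of the following rounds and then gives up.

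1. Let $V=V(Z)$. Find the least $j\le L$ with $|V_j|\le4c_L$ and list $V_j$ in order. Give up if there is no such $j$ or $V_j$ is empty.
2. Build a circuit $H$ for the majority vote of the members of $V_j$, with value $0$ at a tie. If $[H]=[C]$, output $H$.
3. Otherwise find the least point $a$ with $H(a)\ne C(a)$. Give up if $a$ has a one beyond position $s$. Else add $(a[s],C(a))$ to $Z$.

With a SAT oracle this takes polynomial time, since at most $4c_L+1$ members of each $V_j$ need to be listed. The outcome depends only on $[C]$, $s$ and $g$. Every output is equivalent to $C$.

Suppose that $s=\mathrm{size}([C])$ and $g$ is good. Then $V$ always contains a circuit for $[C]$, so by Lemma 3(b) the procedure does not give up in step 1. It does not give up in step 3, since $[H]$ and $[C]$ depend only on $x_1,\ldots,x_s$. The members of $V$ which err at $a$ form an $L$-simple set containing at least half of $V_j$. By Lemma 3(b), step 3 removes at least an eighth of $V$. As $2^s(7/8)^{6s}<1$, the procedure produces an output.

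With good advice, the canonizer runs $\mathrm{Try}(C,s,\alpha_{L(s)})$ for $s=1,2,\ldots$ and returns the first output. It stops at the latest when $s=\mathrm{size}([C])$.

For the second statement, note that if $s=\mathrm{size}([C])$, then at least half of all seeds lead to an output. These seeds are recognized by a circuit with SAT gates whose size is at most a fixed polynomial $m(s)$, because one can hardwire a shortest circuit for $[C]$. Under the hardness assumption, the canonizer therefore tries for each $s$, in order, the seeds which are prefixes of the strings listed for $m(s)$. $\square$

Lemmas 8 and 9 give the following.

**Theorem 10.** *With any good advice there is an efficient and succinct Friedberg numbering of the Boolean functions. Under the hardness assumption there is one without advice. In both cases, circuits can be translated into indices in polynomial time with a SAT oracle and the advice, if any.*

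**Theorem 11.** *There are a set $N\in\mathrm{P/poly}$ of propositional formulas and a polynomial $p$ such that every formula over $x_1,\ldots,x_n$ with $s$ connectives is logically equivalent to exactly one member of $N$, and this member has length at most $p(n+s)$. It may mention further variables. Under the hardness assumption, $N$ can be taken in* P. *The same holds for circuits.*

**Proof.** For circuits, let $N$ be the set of all $\psi_r$ from Theorem 10. To decide whether $C\in N$, extract a string $r$ from $C$ by Theorem 6(a) and check that $\psi_r=C$.

For formulas, make three changes. In Lemma 9, use formulas as inputs and as members of $V(Z)$, and measure size by formula length. Then $H$ can be taken to be a formula, since majority has formulas that are constructible in polynomial time [23]. In Lemma 8, require $C_w$ to be a formula. In Theorem 6, omit the probes and replace $E^r$ by a formula which is satisfiable iff $E^r$ is, by introducing one variable for each gate. Define $k$ after this replacement.

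Now every $\psi_r$ can be written as a formula of polynomial length. The proofs of the Friedberg property and of part (a) depend only on whether $E^r$ is satisfiable, so they remain valid. $\square$

**Remark 12.** If normal forms could be found in polynomial time with advice, then comparison with the normal form of the constant $0$ would put SAT in P/poly. So one cannot expect to remove the oracle from the translation. We do not know whether Theorem 11 holds with $N\in\mathrm P$ unconditionally, or whether the further variables can be avoided.

## 5 Learning from Least Counterexamples

A learner has no SAT oracle with which to translate its hypotheses. However, a teacher who returns least counterexamples can be made to act as one.

**Lemma 13.** *Let $\mathbf I$ be $\mathbf{LeastEq}$ or $\mathbf{LeastEqMem}$, let $\mathcal C\in\mathbf I$, and let $\psi$ be an efficient Friedberg numbering satisfying Theorem 6(b). Suppose that an algorithm with a SAT oracle and the advice of $\psi$ computes the index of $[H]$ from $H$, in time polynomial in $n$ and $|H|$ whenever $[H]\in\mathcal C_n$. Then $\mathcal C\in\mathbf I_\psi$.*

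**Proof.** Simulate a learner for $\mathcal C$ and pass on its membership queries. When it proposes $H$, ask the probe with $C=H$, with $E$ the constant $1$ and with $y=0^n$. The probe agrees with $H$ on all points of value below $2^n$, and both $H$ and the target $f$ depend only on $x_1,\ldots,x_n$. So the teacher's counterexample has value below $2^n$ iff $[H]\ne f$. In that case it is the least counterexample to $H$, and the simulation continues.

After polynomial time we hold a circuit $H$ known to compute $f$. Now run the translation algorithm on $H$. To answer its oracle query $D$, put $d=|D|$ and ask the probe with $C=H$, $E=D\vee x_{d+1}$ and $y=0^d1$. The counterexamples are exactly the points satisfying $E\wedge T$. The least of them has $x_{d+1}=0$ iff $D$ is satisfiable. Finally, ask the index which the algorithm outputs. $\square$

The numberings of Theorem 10 meet the hypothesis of the lemma for every $\mathcal C$. This proves the next theorem.

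**Theorem 14.** *With any good advice, or without advice under the hardness assumption, there is an efficient and succinct Friedberg numbering which is optimal for $\mathbf{LeastEq}$ and $\mathbf{LeastEqMem}$.*

For the remaining positive results we merge all learners into one, in the spirit of Levin's universal search [18]. The merged learner has no input and accepts counterexamples of any length.

**Lemma 15.** *There is a query algorithm $U$ without advice which has the following properties.*

(a) *Whatever answers it gets, $U$ asks its $(j+1)$-st equivalence query within time polynomial in $j$. This circuit has length at most $j$. Until then, $U$ reads only the first $j$ bits of each counterexample.*

(b) *For every target $f$, the number of counterexamples which $U$ can receive has a finite maximum $\lambda(f)$.*

(c) *If $\mathcal C\in\mathbf{EqMem}$, then there is a polynomial $q$ with $\lambda(f)\le q(n)$ for all $n$ and $f\in\mathcal C_n$. If $\mathcal C\in\mathbf{LeastEqMem}$, such a bound holds for the number of counterexamples received when each is the least one.*

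**Proof.** Let $M_0,M_1,\ldots$ be a standard list of all query machines without advice. $U$ works in stages $t=1,2,\ldots$. Write $t$ as the Cantor code of a triple $(i,n,u)$, so that $i,n,u\le t$ and $t$ is polynomially bounded in $i+n+u$. In stage $t$, $U$ first proposes the empty circuit $t$ times and ignores the answers. Then it simulates $M_i$ on $1^n$ for $t$ steps and passes on its queries. For a counterexample $a$, it gives $a[n]$, padded with zeros, to $M_i$.

During this simulation $U$ has already received at least $t$ counterexamples. This gives (a).

Each stage has at most $2t$ equivalence queries. Suppose that $M_i$ obeys the convention after Definition 2, that $\mathrm{top}(f)\le n$, and that $M_i$ on $1^n$ learns $f$ within $u$ steps. Then $U$ succeeds at the latest in the stage $t$ which codes $(i,n,u)$, after at most $2t^2$ counterexamples. This holds for arbitrary and for least counterexamples alike, and it gives (c). For (b), take a machine which proposes a fixed circuit for $f$. $\square$

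**Theorem 16.** *There is an efficient Friedberg numbering without advice which is optimal for $\mathbf{LeastEq}$ and $\mathbf{LeastEqMem}$.*

**Proof.** Let $\kappa(C)$ be the successful query of $U$ on the target $[C]$ with least counterexamples. A SAT oracle supplies these counterexamples, so $\kappa$ is a canonizer. If $U$ receives $j$ of them, then the running time is polynomial in $|C|$ and $j$, and $|\kappa(C)|\le j$. Let $\psi$ be the numbering from Lemma 8. If $\mathcal C$ is learnable from least counterexamples and $[C]\in\mathcal C_n$, then $j$ is polynomial in $n$ by Lemma 15(c). So Lemma 13 applies. $\square$

## 6 Learning from Arbitrary Counterexamples

An adversarial teacher cannot be used as in Lemma 13, since it may always return a counterexample with $x_{d+1}=1$. We therefore need certificates that can be reached by polynomially many improvements, whichever improvements the teacher chooses. We describe a function by the *longest* sequences of counterexamples which $U$ can receive for it. For a learnable target their length is polynomial, and the hash rule breaks ties in polynomially many steps.

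**Theorem 17.** *With any good advice there is an efficient Friedberg numbering which is optimal for $\mathbf{Eq}$ and $\mathbf{EqMem}$.*

**Proof.** Let $g$ be a Boolean function and let $\rho=(a_1,\ldots,a_j)$ be a sequence of points. Answer the membership queries of $U$ by $g$ and its first $j$ equivalence queries by $a_1,\ldots,a_j$. If the $i$-th equivalence query differs from $g$ at $a_i$ for every $i\le j$, then $\rho$ is a *run on $g$* of length $j$.

Let $\mathrm{next}(\rho,g)$ be the $(j+1)$-st equivalence query. The *support* of the run consists of $a_1,\ldots,a_j$ and the membership queries asked before $\mathrm{next}(\rho,g)$. The run is *narrow* if no $a_i$ has a one beyond position $j$. Initial segments of runs are runs. From the definitions and Lemma 15(a) we get:

(R1) If $g'$ agrees with $g$ on the support of a run $\rho$ on $g$, then $\rho$ is a run on $g'$ and $\mathrm{next}(\rho,g')=\mathrm{next}(\rho,g)$.

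(R2) If $\mathrm{top}(g)\le j$ and $(a_1,\ldots,a_j)$ is a run on $g$, then $(a_1[j],\ldots,a_j[j])$ is a narrow run on $g$.

*The numbering.* For $|C|\le j$, define a choice problem $P(C,j)$ with two circuits. $D_1$ accepts the narrow runs on $[C]$ of length $j$, and $D_2$ accepts those of length $j+1$. A narrow run of length $i$ is written as $i$ blocks of $i$ bits and padded with zeros to length $\ell=(j+1)^2$. By Lemma 15(a), these circuits can be built in time polynomial in $j$. We take $L=L(j)$ for a fixed, sufficiently large polynomial and use the hash rule. Then the ranks and the capacity do not depend on $C$, and the set of candidates depends only on $[C]$ and $j$. We identify candidates with runs.

A certificate is a triple $w=(C,j,B)$ such that

- $|C|\le j$;
- $B$ is a non-empty proposal for $P(C,j)$ which consists of runs of length $j$;
- $C=\mathrm{next}(\rho,[C])$, where $\rho$ is the first member of $B$.

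We put $C_w=C$. The refutations of $w$ describe the objections to $B$.

**Claim 1.** This is a certificate system.

The required algorithms run in polynomial time. Let $(C,j,B)$ be valid and $f=[C]$. Then $B=\mathrm{Sol}(P(C,j))$, so there is no narrow run on $f$ of length $j+1$. As $\mathrm{top}(f)\le j$, (R2) shows that there is no run on $f$ of length $j+1$ at all. Thus $j=\lambda(f)$. Now $f$ determines $j$, then $B$, and then $C$.

Conversely, let $f$ be given and put $j=\lambda(f)$. For every run $\rho$ on $f$ of length $j$, the circuit $\mathrm{next}(\rho,f)$ has no counterexample. So it computes $f$, and its length is at most $j$. Let $C_0$ be one such circuit. Then $\mathrm{top}(f)\le j$, and by (R2) the set $B=\mathrm{Sol}(P(C_0,j))$ is non-empty and consists of runs of length $j$. If $\rho$ is its first member, then $(\mathrm{next}(\rho,f),j,B)$ is a valid certificate for $f$. This proves the claim.

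Let $\psi$ be the numbering which Theorem 6 gives for this system and the hash rule. It does not depend on any learning problem.

*The learners.* Let $\mathcal C\in\mathbf{EqMem}$, and let $q$ be as in Lemma 15(c).

**Claim 2.** There is a procedure which, given $1^n$ and a circuit $H$ over $x_1,\ldots,x_n$, asks only equivalence queries in $\psi$ about a target $f\in\mathcal C_n$. In time polynomial in $n$ and $|H|$, it either makes a successful query or returns a point where $H$ and $f$ differ.

Put $h=[H]$. The procedure can evaluate $h$ by itself. It keeps a number $j$ and a non-empty set $B$ of narrow runs on $h$ of length $j$. These runs have equal level for the seed $\alpha_{L(j)}$, and there are at most $4c_{L(j)}$ of them. Initially $j=0$ and $B$ contains the empty run. To *restart from* a narrow run $\sigma$ on $h$ is to set $B=\{\sigma\}$ and to set $j$ to the length of $\sigma$.

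While $j\le q(n)$, the procedure performs the following round.

1. Let $\rho$ be the first member of $B$ and let $C=\mathrm{next}(\rho,h)$. If $C$ and $H$ differ at a point $a$ in the support of some member of $B$, go to step 4.

2. Otherwise $w=(C,j,B)$ is a certificate, by (R1) and Lemma 15(a). Call Test on $w$. If it returns a refutation, go to step 3. If it returns a point $a$ with $C(a)\ne f(a)$, then return $a$ in case $H(a)=C(a)$, and go to step 4 in case $H(a)\ne C(a)$.

3. The refutation describes an objection to $B$. This is a narrow run $\sigma$ on $[C]$ of length $j$ or $j+1$. If $C$ and $H$ differ at a point $a$ of its support, go to step 4. Otherwise $\sigma$ is a run on $h$ by (R1). Update $B$ with $\sigma$ if its length is $j$, and restart from $\sigma$ if its length is $j+1$. This ends the round.

4. We have a point $a$ with $C(a)\ne H(a)$. There are two cases.
   - Suppose $H(a[j+1])=H(a)$. As $|C|\le j$, the circuits $C$ and $H$ also differ at $a[j+1]$. Appending this point to $\rho$ gives a narrow run on $h$ of length $j+1$. Restart from it.
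   - Otherwise there is an $m$ with $j+1<m\le n$ and $H(a[m-1])\ne H(a[m])$. Each of the first $m$ equivalence queries of $U$ has length less than $m$, whatever the earlier answers were. So it takes the same value at these two points and differs from $h$ at one of them. Answering each query by that point gives a narrow run on $h$ of length $m$. Restart from it.

Every completed round increases $j$ or updates $B$. For fixed $j$, every update raises the level of $B$ or keeps the level and enlarges $B$. The number $j$ never exceeds $\max(q(n)+1,n)$. So there are polynomially many rounds, each taking polynomial time.

Suppose that the loop ends with $j>q(n)$. A member of $B$ is then a run on $h$ which is too long to be a run on $f$. By (R1), $H$ and $f$ differ somewhere on its support. For each point $a$ of the support in turn, the procedure asks the probe with $C=H$, with $y=a[n]$ and with $E$ saying that $x_1\ldots x_n=y$. Let $z$ be the counterexample.

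If the probe agrees with $H$ at $z$, then $H(z)\ne f(z)$, and $z$ is returned. Otherwise $z[n]=a[n]$ and $H(z)=f(z)$. It follows that $H(a)=f(a)$, since both functions depend only on $x_1,\ldots,x_n$. This second outcome cannot occur for all points of the support. This proves the claim.

Finally, simulate a learner for $\mathcal C$. Pass on its membership queries, if it has any, and answer each equivalence query by Claim 2. The simulated learner receives true counterexamples, so it proposes a circuit for $f$ within polynomial time. For that circuit the procedure cannot return a point, so one of its queries succeeds. No new membership queries are made. Hence $\psi$ is optimal for both criteria. $\square$

**Remark 18.** In this numbering the index of $f$ has length polynomial in $\lambda(f)$. So the indices are short on every efficiently learnable problem. We leave open whether an efficient Friedberg numbering can be succinct for all functions and also optimal for $\mathbf{Eq}$.

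## 7 Limits of Learning in Efficient Friedberg Numberings

A learner which asks only membership queries must halt with a single correct hypothesis. This corresponds to finite learning, for which Friedberg numberings of the r.e. languages are restrictive [14, Theorem 11].

**Proposition 19.** *There are two problems, each learnable in polynomial time from membership queries alone, with the following property. If both are so learnable in one efficient Friedberg numbering, with or without advice, then* NP ⊆ P/poly.

**Proof.** For a circuit $D=b_1\ldots b_d$, define $f_D$ and $f'_D$ as follows. If $x_{d+1}=0$, both have the value $b_1x_1\oplus\cdots\oplus b_dx_d$. If $x_{d+1}=1$, then $f_D$ is $0$ and $f'_D$ is $D(x_1\ldots x_d)$. For $n=d+1$, the first problem consists of the functions $f_D$ and the second of the functions $f'_D$. Both are learnable, since queries at the unit vectors reveal $D$.

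Given $D$, one can simulate a learner for the first problem on $f_D$ and a learner for the second on $f'_D$. In a Friedberg numbering, their outputs are equal iff $D$ is unsatisfiable. $\square$

The proof of Theorem 17 remains valid when all algorithms and circuits have access to a fixed oracle. The last result shows that no proof with this property can remove the advice. The learning problem imitates the self-describing class of [14, Theorem 11]. The oracle is an equivalence relation, as in [6].

**Theorem 20.** *Relative to some oracle, there is a problem which is learnable in polynomial time with two equivalence queries but is not in $\mathbf{EqMem}_\psi$ for any efficient Friedberg numbering $\psi$ without advice.*

**Proof.** For each $n$ we choose a colouring $\chi_n:\{0,1\}^n\to\{-1,0,1\}$. The oracle contains the pairs $\langle a,b\rangle$ of strings of equal length $n$ with $\chi_n(a)=\chi_n(b)\ne0$. For a colouring $\chi$ of $\{0,1\}^n$, let $f_\chi(a)=1$ iff $\chi(a[n])=1$. Put $\mathcal C_n=\{f_{\chi_n},f_{-\chi_n}\}$. To learn $\mathcal C$, first propose the constant $0$. After a counterexample $a$, propose the circuit which asks the oracle about $\langle a[n],x_1\ldots x_n\rangle$.

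A *term* prescribes the colours of some strings. These strings form its *domain*, and those prescribed a non-zero colour form its *core*.

**Claim.** Let $Q_1,\ldots,Q_m$ be disjunctions of terms with domains of size at most $d$, where $m,d\ge1$. Put $u=4m^2d$ and suppose $2^n\ge mud+2md+2$. Then some colouring $\chi$ takes both values $1$ and $-1$ and satisfies $Q_i(\chi)\Leftrightarrow Q_i(-\chi)$ for all $i$.

Start with $Z=\emptyset$. Call a list of terms, with repetitions allowed, *free* if their cores are pairwise disjoint and avoid $Z$. As long as some remaining $Q_i$ has no free list of $u$ terms, take a maximal free list for it, add the cores to $Z$ and discard $Q_i$. By maximality, the core of every term of a discarded $Q_i$ meets $Z$. At the end, $|Z|\le mud$.

For each remaining $Q_i$, fix a free list of $u$ terms and pick two entries from it at random, all picks being independent. The core of one pick meets the domain of a given other pick with probability at most $d/u$. There are fewer than $4m^2$ ordered pairs of picks. So we can fix the picks in such a way that this never happens.

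On the core of each first pick, let $\chi$ follow the term. On the core of each second pick, let $-\chi$ follow the term. Give the colours $1$ and $-1$ to two strings outside $Z$ and all picked domains. Give colour $0$ to all other strings. Then each remaining $Q_i$ holds for both $\chi$ and $-\chi$. Each discarded $Q_i$ fails for both, since $\chi$ vanishes on $Z$. This proves the claim.

We now treat in turn all triples consisting of a polynomial-time oracle machine for a numbering $\psi$, an oracle learner $M$ and a polynomial $p$. Take a large $n$ for which $\chi_n$ is not yet fixed, and regard all other unfixed colourings as zero. For $j\le p(n)$, $1\le i\le p(n)+1$ and $b\in\{0,1,\text{blank}\}$, let $Q_{j,i,b}(\chi)$ be the following statement:

> If $\chi_n=\chi$ and the target is $f_\chi$, then there is a sequence of $j$ true counterexamples after which $M$ asks, within $p(n)$ steps in total, an index whose $i$-th symbol is $b$.

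Checking this for a given sequence inspects only polynomially many colours. So each of these polynomially many statements is a disjunction of terms of polynomial size. For large $n$ the claim applies, and we let $\chi_n$ be the resulting $\chi$. Note that $\chi$ and $-\chi$ define the same oracle.

Suppose that $M$ learns both $f_\chi$ and $f_{-\chi}$ within $p(n)$ steps against every teacher, and that distinct strings of length at most $p(n)$ are indices of distinct functions. Let $j$ be largest such that some $Q_{j,i,b}(\chi)$ holds. Every index which $M$ asks after $j$ true counterexamples for $f_\chi$ is correct. Otherwise $M$ would receive another counterexample and ask another index in time, against the choice of $j$. So the true statements $Q_{j,i,b}(\chi)$ spell out the unique short index of $f_\chi$.

The same argument applies to $-\chi$, for which the same statements are true. Thus $f_\chi$ and $f_{-\chi}$ have the same index, although they are different functions.

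Hence one of the two suppositions fails. The failure depends on only finitely many oracle answers. We fix the colourings which determine these answers and proceed to the next triple. Colourings which are never fixed are zero. $\square$
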